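# The Compressibility of Piecewise Analytic Signals and the Price of Orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paths of a compound Poisson process are exponentially compressible in the Haar basis because they are piecewise constant. In this paper, we construct a single Riesz basis in which *every* piecewise analytic function has best $M$-term error $O(\exp(-cM/\log^6M))$, wherever its discontinuities lie. This covers the solutions of all constant-coefficient linear differential equations driven by compound Poisson noise. The basis is dual to a wavelet system and can be taken arbitrarily close to orthonormal, and its rate is optimal up to the power of the logarithm. We then prove that exact orthogonality rules out such a rate: no orthonormal basis does better than $\exp(-CM^{2/3}\log M)$, even for first-order equations. Behind both results is a separation for polynomial pieces. Up to logarithms, representing a piece of degree $p\le\sqrt L$ with accuracy $2^{-L}$ takes $L$ terms in the new basis and $pL$ terms in the best orthonormal one.

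## I. Introduction

### A. Sparse Processes and Matched Wavelets

Sparse stochastic processes describe analog signals as solutions of differential equations driven by non-Gaussian white noise [1]. When the noise is compound Poisson, each path is piecewise analytic and is locally determined by finitely many numbers. One would like a basis whose coefficients reflect this.

Besov regularity shows that the best $M$-term errors of such processes decay faster than any power of $M$ in suitable wavelet bases [2]. Aziznejad and Fageot [3] obtained much finer information for the simplest equation, $\mathrm Ds=w$. A path with $N$ jumps has at most $N$ nonzero Haar coefficients per scale, so its error decays exponentially in $M/N$. They proved that the mean-squared error of their greedy scheme is $\mathbb E[2^{-M/N}]$ up to polynomial factors, and they asked what happens in other dictionaries.

This exponential decay depends on an exact match between the basis and the equation. For $(\mathrm D-\alpha)s=w$ with $\alpha\neq0$, the Haar error is of order $1/M$. The match can be restored with operator-like wavelets [4] or, for piecewise polynomials, with Alpert's multiwavelets [5]. These bases must be tuned to the operator or to the degree.

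### B. One Basis for All Jump Singularities

The paper [3] closes with Mallat's heuristic [6], according to which wavelets are the best bases for signals with arbitrarily many singularities in arbitrary positions. This raises a quantitative question. How compressible are piecewise analytic signals in one basis, chosen with no knowledge of the pieces or of the jumps?

The best answer we know of comes from band-limited orthonormal wavelets with decay $e^{-|x|^\beta}$, $\beta<1$ [7]. At accuracy $2^{-L}$, a jump affects $O(L^{1/\beta})$ coefficients at each of $O(L)$ scales. This gives $L^{2+\epsilon}$ terms, that is, an error $\exp(-M^{1/2-\epsilon})$. Stretched-exponential rates are also known for model singularities in redundant quarklet frames [8]. Piecewise polynomials with free knots [9] and free degree converge exponentially, but they do not form a basis. On the side of lower bounds, Kashin [10] showed that indicators of intervals cannot be uniformly approximated faster than exponentially in any orthonormal system.

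### C. Contributions

We show that the answer depends on whether the basis is exactly orthonormal.

- One Riesz basis, with condition number arbitrarily close to 1, represents every piecewise analytic function with $O(L\log^6L)$ terms (Theorem 1 and Corollary 1). No Riesz basis achieves $o(L\log L)$ (Theorem 3).
- Every orthonormal basis needs $L^{3/2}$ terms, up to logarithms, for almost every first-order equation (Theorem 3).
- For polynomial pieces of degree $p\le\sqrt L$, the optimal orthonormal cost is $pL$ up to logarithms (Theorem 2).

**Table I.** Number of terms for accuracy $2^{-L}$, up to powers of $\log L$. New results are in bold.

| | Orthonormal wavelets (upper bound) | Any orthonormal basis (lower bound) | New Riesz basis (upper bound) |
|---|---|---|---|
| Polynomial piece, $1\le p\le\sqrt L$ | $pL$ | $\boldsymbol{pL}$ | $\boldsymbol L$ |
| Poisson-driven path, unknown operator | $L^{2+\epsilon}$ | $\boldsymbol{L^{3/2}}$ | $\boldsymbol L$ |

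The construction uses a wavelet with a spectral gap whose tails live on a very thin set. That thin supports are compatible with a spectral gap goes back to Kargaev [11]. The lower bound for orthonormal bases adapts the cell-sampling method from the theory of data structures [12], [13], and combines it with the passage to a spread subfamily used for the sunflower lemma [14].

### D. Outline

Section II fixes the setting. Section III constructs the basis, and Section IV gives its approximation properties. Section V contains the lower bounds. Full proofs are in the appendices.

## II. Mathematical Preliminaries

We work in the real space $L_2=L_2([0,1])$. Logarithms are in base 2, and the precision $L\ge2$ is an integer. The letters $c,C$ denote positive constants that may change from line to line.

### A. Poisson-Driven Processes

On $[0,1]$, a compound Poisson white noise is $w=\sum_{i=1}^Na_i\delta(\cdot-\tau_i)$. Here $N$ is Poisson with parameter $\lambda>0$, the $\tau_i$ are uniform, and the $a_i$ have a common law with finite variance and no atoms. All these variables are independent.

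Let $\mathrm H$ be a linear differential operator of order at least one with constant real coefficients. The causal solution of $\mathrm Hs=w$ is
$$s(x)=\sum_{i=1}^Na_i\,g_{\mathrm H}(x-\tau_i)\,\mathbb 1_{[\tau_i,1]}(x),\tag{1}$$
where $g_{\mathrm H}$ is entire. We call $s$ a *Poisson-driven process*. For $\mathrm H=\mathrm D-\alpha$, we have $g_{\mathrm H}(x)=e^{\alpha x}$ and write $s=s_\alpha$. The compound Poisson process is $s_0$.

### B. Riesz Bases and Approximation Cost

A complete system $\mathcal B=(\varphi_n)$ is a *$\kappa$-stable Riesz basis* if
$$\kappa^{-1}\|v\|_{\ell_2}\le\Big\|\sum_nv_n\varphi_n\Big\|_2\le\kappa\|v\|_{\ell_2}\qquad\text{for all }v\in\ell_2.$$
The coefficients of $f$ are $\langle f,\tilde\varphi_n\rangle$, where $(\tilde\varphi_n)$ is the dual basis. Orthonormal bases correspond to $\kappa=1$.

**Definition 1.** The best $M$-term error $\sigma_M(f;\mathcal B)$ is the infimum of the distances from $f$ to the spans of $M$ elements of $\mathcal B$. The *cost* $M_{\mathcal B}(f,L)$ is the smallest number of elements of $\mathcal B$ whose span is within $2^{-L}$ of $f$. The cost of a class is the supremum of the costs of its members.

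Keeping the $M$ largest coefficients gives an error of at most $\kappa^2\sigma_M(f;\mathcal B)$. Our upper bounds are therefore realized by thresholding.

**Definition 2.** The class $\Pi_p$ of *polynomial pieces* consists of the functions $P\mathbb 1_I$ of $L_2$-norm at most 1, where $I\subset[0,1]$ is an interval and $\deg P\le p$. The class $\mathcal A(K,\rho)$ consists of the functions $f$ for which $[0,1]$ splits into at most $K$ intervals, inside each of which $f$ is smooth and $|f^{(i)}|\le i!\,\rho^{-i}$ for all $i\ge0$.

Any function with finitely many pieces, each analytic up to its endpoints, is a multiple of a member of some $\mathcal A(K,\rho)$.

### C. Polynomial Inequalities

Let $\deg P\le p$, let $I$ be an interval of length $\ell$, and write $\|P\|_I=\sup_I|P|$. The Nikolskii and Remez inequalities [15] state that
$$\|P\|_I\le\frac{p+1}{\sqrt\ell}\|P\|_{L_2(I)},\qquad \|P\|_I\le\Big(\frac{4\ell}{|E|}\Big)^p\sup_E|P|\tag{2}$$
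for every $E\subset I$ of positive measure. By Bernstein's ellipse inequality, $|P|\le8^p\|P\|_I$ at all complex points within distance $\ell$ of $I$. Cauchy's estimate then gives
$$\|P^{(i)}\|_I\le i!\,8^p\ell^{-i}\|P\|_I .\tag{3}$$

A function has $d$ *vanishing moments* if it is orthogonal to the polynomials of degree less than $d$. If such a function $g$ is supported in a subinterval of $I$ of length $\ell'$, then Taylor's formula and (3) yield
$$\Big|\int Pg\Big|\le8^p(\ell'/\ell)^d\,\|P\|_I\|g\|_1.\tag{4}$$

## III. A Wavelet with Thin Tails

Analytic pieces call for a wavelet with infinitely many vanishing moments. Such a wavelet cannot have compact support, and its tails normally make each jump visible in many coefficients. We avoid this by building the tails from very narrow spikes, each with many vanishing moments of its own. A jump that falls between two spikes is then almost invisible.

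Set
$$R_k=4\cdot10^5\,k^42^k,\qquad \delta_k=\frac1{10R_k},\qquad D_k=\Big\lfloor\frac{2^k}{30k}\Big\rfloor .$$

**Proposition 1.** *Let $k_0$ be sufficiently large, and let $\psi_{k_0}$ be the orthonormal Daubechies wavelet with $2^{k_0}$ vanishing moments. There are real functions $\chi_k\in C^2(\mathbb R)$, $k>k_0$, such that the following holds with $\psi_k=\psi_{k-1}-\chi_k$.*

1. *For $k\ge k_0$, the function $\psi_k$ is supported in $[-R_k,R_k]$ and has $2^k$ vanishing moments.*
2. *Each $\chi_k$ is a finite sum of functions, called the spikes of generation $k$. Each spike has $D_k$ vanishing moments and is supported in its own closed interval $J\subset[-R_k,R_k]$ of length $\delta_k$. For fixed $k$, all the intervals $J+m$, $m\in\mathbb Z$, are pairwise disjoint.*
3. *We have $\|\chi_k\|_\infty+\int\big((1+|x|)|\chi_k|+|\chi_k''|\big)\,\mathrm dx\le2^{-2^k/8}$.*

The proof is in Appendix A. The essential point is that the radius $R_k$ exceeds the number of moments $D_k$ only by a power of $k$.

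Our wavelet is $\psi=\psi_{k_0}-\sum_{k>k_0}\chi_k$. We extend $f\in L_2$ with period 1, and let $\mathrm Wf$ be the sequence formed by $\int_0^1f$ and by
$$v_{j,m}=2^{j/2}\int_{\mathbb R}f(x)\psi(2^jx-m)\,\mathrm dx,\qquad j\ge0,\quad 0\le m<2^j.\tag{5}$$

**Proposition 2.** *Let $\varepsilon>0$. If $k_0$ is large enough, then there is a $(1+\varepsilon)$-stable Riesz basis $\mathcal B_\varepsilon$ of $L_2$ in which the coefficient sequence of every $f$ is $\mathrm Wf$.*

This is proved in Appendix B. The analysis functions of $\mathcal B_\varepsilon$ are thus periodized wavelets with a single generator. We do not claim that its synthesis functions are wavelets.

## IV. Compressibility in the New Basis

Our main result says that degree and precision enter the cost additively. In this section, constants may depend on $\varepsilon$.

**Theorem 1.** *For all $p\ge0$ and $L\ge2$,*
$$M_{\mathcal B_\varepsilon}(\Pi_p,L)\le C(p+L)\log^6(p+L).\tag{6}$$

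The proof is in Appendix C, and its idea is as follows. Suppose that $p\le L$, and consider a scale at which the piece is $2^u$ times longer than the relevant part of $\psi$. By (4), about $L/u$ vanishing moments make a coefficient negligible. We therefore view $\psi$ as a core $\psi_k$ with $D_k\approx L/u$, followed by spikes. An endpoint of the piece meets about $L/u$ translates of the core, up to logarithms, and at most one translate of each generation of spikes. The sum of $L/u$ over the scales is of order $L\log L$.

Theorem 1 transfers the performance of free-knot splines of every degree to one fixed basis.

**Corollary 1.**

1. *Let $f\in L_2$, and let $g$ be a piecewise polynomial with $K$ pieces of degree at most $L$. If $M\ge CKL\log^6L$, then*
$$\sigma_M(f;\mathcal B_\varepsilon)\le\|f-g\|_2+\sqrt K\,2^{-L}\|g\|_2.$$
2. *Let $f\in\mathcal A(K,\rho)$ and $K'=K+1/\rho$. For all $M\ge2$,*
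$$\sigma_M(f;\mathcal B_\varepsilon)\le12\sqrt{K'}\;2^{-cM/(K'\log^6M)}.$$

**Corollary 2.** *For every Poisson-driven process $s$ and all $M\ge2$, we have almost surely*
$$\sigma_M(s;\mathcal B_\varepsilon)\le C_{\mathrm H}\sqrt{N+2}\,\Big(\sum_{i=1}^N|a_i|\Big)\,2^{-cM/((N+2)\log^6M)}.$$
*Moreover, $\mathbb E[\sigma_M(s;\mathcal B_\varepsilon)^2]=O\big(2^{-c\sqrt M/\log^3M}\big)$.*

Both corollaries are proved in Appendix D. The quantity $\mathbb E[2^{-M/N}]$ of [3] equals $\exp(-M^{1/2+o(1)})$. Hence $\mathcal B_\varepsilon$ attains, for all operators at once, the mean-square exponent obtained there for $\mathrm H=\mathrm D$.

## V. The Price of Orthogonality

In an orthonormal basis, the functions that analyze a jump must also synthesize the smooth pieces. The next proposition quantifies the conflict between these two tasks.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $(\varphi_n)$ be an orthonormal basis, and let $G\subset[0,1]$ be compact with measure $\gamma>0$. Let $L\ge L_0(\gamma)$, and let $q$ be an integer with $1\le q\le c_0\sqrt{L/\log L}$. Assume that:*

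1. *For every $t\in G$, the step $\mathbb 1_{[t,1]}$ is within $2^{-L}$ of the span of $M$ basis elements.*
2. *For every interval $I$ with endpoints in $G$ and $|I|\ge2^{-L/4}$, there is a set $S(I)$ of at most $L^8$ indices such that every unit-norm function $P\mathbb 1_I$ with $\deg P<q$ is within $2^{-L}$ of $\operatorname{span}\{\varphi_n:n\in S(I)\}$.*

*Then $M\ge c_0\,qL/\log L$.*

The proof, in Appendix E, assumes no localization or regularity of the basis. Assumption 2 sorts the basis elements into about $L/\log L$ bands of scales. If most steps used few elements from some band, then a small set of coefficients would determine many point values of the primitive of a piecewise polynomial. A dimension count rules this out.

**Theorem 2.** *There are absolute constants $c>0$ and $L_0$ such that every orthonormal basis $\mathcal B$ satisfies*
$$M_{\mathcal B}(\Pi_p,L)\ge c\,\min\Big\{p,\sqrt{\frac L{\log L}}\Big\}\frac{L}{\log L}\qquad(p\ge1,\ L\ge L_0).\tag{7}$$

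Here the basis may depend on both $p$ and $L$. For $p\le\sqrt{L/\log L}$, the bound is sharp up to the factor $\log L$. Indeed, in Alpert's basis of degree $p$ [5], a piece has at most $2(p+1)$ nonzero wavelet coefficients per scale, and by (2) only $O(L)$ scales are needed. Comparing (6) with (7), exact orthogonality increases the cost by a factor of at least $cp/\log^7L$ in this range.

The obstruction also holds for typical paths of the simplest equations.

**Theorem 3.** *Let $\mathcal B$ be a $\kappa$-stable Riesz basis. There is $c=c(\kappa)>0$ such that, for Lebesgue-almost every $\alpha\in\mathbb R$, the following holds almost surely on $\{N\ge1\}$.*

1. *$M_{\mathcal B}(s_\alpha,L)\ge cL\log L$ for infinitely many $L$.*
2. *If $\mathcal B$ is orthonormal, then $M_{\mathcal B}(s_\alpha,L)\ge c(L/\log L)^{3/2}$ for infinitely many $L$.*

Theorems 2 and 3 are proved in Appendices F and G. In terms of errors, Item 1 gives $\sigma_M(s_\alpha;\mathcal B)\ge\exp(-CM/\log M)$ infinitely often. The logarithmic loss in Corollary 1 therefore cannot be removed entirely. Item 2 gives $\sigma_M(s_\alpha;\mathcal B)\ge\exp(-CM^{2/3}\log M)$ infinitely often. Exceptional values of $\alpha$ must be allowed, as the Haar basis shows at $\alpha=0$.

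## VI. Conclusion

Piecewise analytic signals are almost exponentially compressible in one stable, nonredundant representation that knows neither their jumps nor the equation that produced them. For these signals, Mallat's heuristic holds up to logarithmic factors in the number of terms, provided that the wavelet is allowed to be slightly non-orthogonal. Every orthonormal basis, of wavelet type or not, loses a power of the precision.

Three questions remain open. The optimal power of $\log L$ for Riesz bases lies between 1 and 6. The optimal power of $L$ for orthonormal bases on piecewise analytic functions lies between $3/2$ and $2$. Finally, our constants are very large, and we do not know whether thin-tailed wavelets can be useful at moderate precision.

## Appendix A: Proof of Proposition 1

We write $\hat g(\xi)=\int g(x)e^{-\mathrm ix\xi}\mathrm dx$ and $\Omega_k=\frac14+\frac1k$. We prove Items 1–3 by induction, together with
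$$|\hat\psi_k(\xi)|\le|\xi|^{2^k}\qquad\text{for }|\xi|\le\Omega_k.\tag{8}$$
For a compactly supported function, (8) implies $2^k$ vanishing moments.

The Daubechies wavelet with $d$ vanishing moments is bounded and supported in $[1-d,d]$. The squared modulus of its Fourier transform is at most 1, and at most
$$\sin^{2d}(\xi/4)\sum_{i<d}\binom{d-1+i}{i}\le(\xi/2)^{2d};$$
see [16, Ch. 6]. This starts the induction.

Now let $k>k_0$, $d=2^k$, and $D=D_k\le d/4$. By Item 3 for the earlier generations, $|\hat\psi_{k-1}|\le2$.

**Step 1: A low-pass filter.** The function
$$y(\xi)=\frac{2\sin^2(\xi/\sqrt2)}{\xi^2}$$
is the Fourier transform of the triangular density on $[-\sqrt2,\sqrt2]$. Put $\omega=\sqrt2\pi$. Then $y$ is even, decreases on $[0,\omega]$, and is at most $\pi^{-2}$ beyond $\omega$. On $[\frac14,\frac12]$, we have $0.95\le y\le0.99$ and $y'\le-1/13$.

Let $y_0=y(\Omega_{k-1})$, $y_1=y(\Omega_k)$, and $\theta=(y_0+y_1)/2$. Then $\eta=y_1-y_0\ge1/(13k^2)$. With $n=R_k/4$, define the polynomial
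$$T(z)=\mathbb P\big(\mathrm{Bin}(n,z)\ge\theta n\big).$$
Since $T(0)=0$ and $\deg T\le n$, the function $\hat h=T\circ y$ is the Fourier transform of a real function $h$ supported in $[-\sqrt2n,\sqrt2n]$. Also, $0\le\hat h\le1$.

For $0\le z\le y_0$, Hoeffding's inequality gives $T(z)\le e^{-n\eta^2/2}$, and a union bound gives $T(z)\le2^nz^{\theta n}$. We take their geometric mean, with weight $d/(\theta n)\le\frac12$ on the second bound, and obtain
$$T(z)\le2^{100d}e^{-n\eta^2/4}z^d\le(z/16)^d.$$
Since $1-\theta\ge1/100$, the same argument applied to the number of failures gives $1-T(z)\le((1-z)/16)^d$ for $y_1\le z\le1$. As $1-y(\xi)\le|\xi|$ for $|\xi|\le\frac12$, it follows that
$$\hat h(\xi)\le\Big(\frac{y(\xi)}{16}\Big)^d\ \text{ for }|\xi|\ge\Omega_{k-1},\qquad 1-\hat h(\xi)\le\Big(\frac{|\xi|}{16}\Big)^d\ \text{ for }|\xi|\le\Omega_k.\tag{9}$$

**Step 2: The low-frequency part.** The function $\psi_{k-1}*h$ has $d/2$ vanishing moments. It is supported in $[-R',R']$, where $R'=R_{k-1}+\sqrt2n\le R_k-1$. It therefore equals $U^{(D)}$ for some $U$ supported in $[-R',R']$. By (9), and by (8) for $k-1$,
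$$|\hat U(\xi)|\le\begin{cases}2^{-d/4},&|\xi|\le\Omega_{k-1},\\ 2|\xi|^{-D}(y(\xi)/16)^d,&|\xi|\ge\Omega_{k-1}.\end{cases}\tag{10}$$
For $|\xi|\ge\frac14$ and $0\le i\le D+2$, we have $|\xi|^{i-D}\le4^D(1+\xi^2)$. Since $(1+\xi^2)y^2$ is integrable, Fourier inversion shows that $U\in C^{D+2}$, and that for large $k$
$$\|U^{(i)}\|_\infty\le\frac{2^{-d/4}+C4^{-d}}{2\pi}\le2^{-d/4}\qquad(0\le i\le D+2).\tag{11}$$

**Step 3: The spikes.** Let $\beta$ be the density of a sum of $D+4$ independent uniform variables on $[0,\delta_k/(D+4)]$. It is of class $C^{D+2}$ and is supported in $[0,\delta_k]$. It satisfies $\|\beta^{(i)}\|_\infty\le b^{i+1}$ for $i\le D+2$, where $b=2(D+4)/\delta_k$. Define
$$\Gamma(x)=\sqrt2\sum_{m\in\mathbb Z}\beta(x-\sqrt2m),\qquad \chi_k=(U\Gamma)^{(D)}.$$

The spikes are the nonzero functions $\sqrt2\,(U\beta(\cdot-\sqrt2m))^{(D)}$. Each has $D$ vanishing moments and is supported in $[\sqrt2m,\sqrt2m+\delta_k]\subset[-R_k,R_k]$. The left endpoints of two spikes differ by $\sqrt2\nu$, where $\nu$ is an integer with $0<|\nu|\le\sqrt2R_k$. Because $|2\nu^2-r^2|\ge1$ for every integer $r$, we have
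$$\operatorname{dist}(\sqrt2\nu,\mathbb Z)\ge\frac1{4|\nu|}>\delta_k.$$
This proves Item 2 and the support claim in Item 1.

For large $k$, we have $2b\le2^{3k}$. Leibniz's rule and (11) give
$$\max\{\|\chi_k\|_\infty,\|\chi_k''\|_\infty\}\le2^{-d/4}(2b)^{D+3}\le2^{-3d/20+9k}.$$
Since $3/20>1/8$ and $R_k=2^{O(k)}$, Item 3 follows for large $k$.

**Step 4: The spectrum.** The Fourier series of $\Gamma$ is $\sum_l\gamma_le^{\mathrm i\omega lx}$, with $\gamma_0=1$ and $|\gamma_l|\le1$. It converges absolutely. Hence
$$\hat\psi_k(\xi)=\hat\psi_{k-1}(\xi)\big(1-\hat h(\xi)\big)-(\mathrm i\xi)^D\sum_{l\ne0}\gamma_l\hat U(\xi-\omega l).$$
For $|\xi|\le\Omega_k$ and $l\neq0$, we have $|\xi-\omega l|\ge3|l|$ and $y(\xi-\omega l)\le\xi^2/l^2$. By (9) and (10),
$$|\hat\psi_k(\xi)|\le2\Big(\frac{|\xi|}{16}\Big)^d\Big(1+\sum_{l\neq0}l^{-2}\Big)\le|\xi|^d.$$
This is (8), and the induction is complete. ∎

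## Appendix B: Proof of Proposition 2

Let $\chi=\psi-\psi_{k_0}$ and $\delta=\sum_{k>k_0}2^{-2^k/8}$. Since $\int\chi=0$, Item 3 of Proposition 1 gives $|\hat\chi(\xi)|\le\delta\min(|\xi|,\xi^{-2})$. Uniformly in $\xi$, we therefore have
$$\sum_{l\in\mathbb Z}|\hat\chi(\xi+2\pi l)|\le C\delta,\qquad\sum_{j\ge0}|\hat\chi(2^{-j}\xi)|\le C\delta.$$

Let $f=\sum_\nu f_\nu e^{2\pi\mathrm i\nu x}$, and define $e_{j,m}$ as in (5) with $\chi$ in place of $\psi$. The discrete Parseval identity and the Cauchy–Schwarz inequality yield
$$\sum_m|e_{j,m}|^2=\sum_{r\bmod2^j}\Big|\sum_{\nu\equiv r}f_\nu\hat\chi(-2\pi\nu2^{-j})\Big|^2\le C\delta\sum_\nu|f_\nu|^2|\hat\chi(2\pi\nu2^{-j})|.$$
Summing over $j$ gives $\sum_{j,m}|e_{j,m}|^2\le C\delta^2\|f\|_2^2$.

The constant function and the periodized Daubechies wavelets form an orthonormal basis of $L_2$ [16, Sec. 9.3]. Thus $\mathrm W:L_2\to\ell_2$ is within $C\delta$ of a unitary operator, where $C$ is absolute. For large $k_0$, it is invertible, and both $\mathrm W$ and $\mathrm W^{-1}$ have norm at most $1+\varepsilon$. We take for $\mathcal B_\varepsilon$ the image under $\mathrm W^{-1}$ of the canonical basis of $\ell_2$. ∎

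## Appendix C: Proof of Theorem 1

The cost is nondecreasing in $p$ and $L$, so it suffices to treat $p=L$ with $L$ large. Constants may depend on $k_0$.

Let $f=P\mathbb 1_I\in\Pi_L$ and $\ell=|I|$. By (2), $\|f\|_\infty\le(L+1)/\sqrt\ell$. Extend $f$ periodically and, at scale $j$, put $F(x)=f(2^{-j}x)$. This function is carried by intervals of length $\Lambda=2^j\ell$, repeated with period $2^j$, which we call pieces. We have
$$v_{j,m}=2^{-j/2}\int F(x)\psi(x-m)\,\mathrm dx.$$

**Step 1: Extreme scales.** Write $[g]=\sup_x\sum_{m\in\mathbb Z}|g(x-m)|$. Since $\|f\|_1\le\sqrt\ell$,
$$\sum_{m=0}^{2^j-1}2^{-j/2}\Big|\int F(x)g(x-m)\,\mathrm dx\Big|\le[g]\sqrt\Lambda.\tag{12}$$
Proposition 1 gives $[\chi_k]\le2^{-2^k/8}$, so $[\psi]\le C$.

The primitive $\Psi(x)=\int_{-\infty}^x\psi$ is integrable, because $\int\psi=0$ and $\int|x\psi|<\infty$. Hence $[\Psi]\le\|\Psi\|_1+\|\psi\|_1\le C$. The variation of $f$ over one period is at most $(2L+2)\|f\|_\infty$, so integration by parts gives $\sum_m|v_{j,m}|\le CL^2/\sqrt\Lambda$. Together with (12), this yields
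$$\sum_m|v_{j,m}|^2\le C\min(\Lambda,L^4/\Lambda).$$

We keep the mean of $f$ and discard all scales with $\Lambda\notin[2^{-4L},2^{4L}]$. Their total energy is at most $CL^42^{-4L}$. At most $8L+1$ scales remain.

**Step 2: The retained coefficients.** For an integer $u\ge1$, let $k(u)$ be the least $k\ge k_0$ with $D_k\ge5L/u$. Put $k^*=k(1)$ and $R=R_{k^*}$. The definitions of $D_k$ and $R_k$ give
$$k(u)\le k^*\le C\log L,\qquad R_{k(u)}\le C(1+L/u)\log^5L.\tag{13}$$

To each remaining scale we assign a radius $r$.

- A *short* scale has $\Lambda<\delta_{k^*}$, and $r=R_{k_0}$.
- An *intermediate* scale has $\delta_{k^*}\le\Lambda<4R$, and $r=2R$.
- A scale of *rank* $u\ge1$ has $2^{u+1}R\le\Lambda<2^{u+2}R$, and $r=R_{k(u)}$.

We retain $v_{j,m}$ if an endpoint of a piece lies in $[m-r,m+r]$, or in $J+m$ for a spike interval $J$ of generation at most $k^*$. There are two endpoints per period. By Item 2 of Proposition 1, we therefore retain at most $2(2r+1)+2k^*$ coefficients at that scale.

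There are $O(\log L)$ intermediate scales, and each rank occurs at most once. By (13), the total number of retained coefficients is at most
$$C\Big(L\log L+R\log L+\sum_{u=1}^{8L+1}(1+L/u)\log^5L\Big)\le CL\log^6L.$$

**Step 3: The other coefficients.** Since $2^{k^*}\ge150L$, we have $[\psi-\psi_{k^*}]\le2^{-4L}$. By (12), replacing $\psi$ with $\psi_{k^*}$ changes the coefficients of a remaining scale by at most $2^{-2L}$ in $\ell_1$-norm. It remains to estimate
$$v'_{j,m}=2^{-j/2}\int F(x)\psi_{k^*}(x-m)\,\mathrm dx$$
for the indices that were not retained.

At a short scale, $[m-R_{k_0},m+R_{k_0}]$ and the shifted spike intervals of generation at most $k^*$ contain no endpoint and are longer than a piece. They are thus disjoint from all pieces, and $v'_{j,m}=0$. At an intermediate scale, the same reasoning applies to $[m-2R,m+2R]$.

At a scale of rank $u$, decompose $\psi_{k^*}$ into $\psi_{k(u)}$ and the spikes of generations $k(u)<k\le k^*$. The $L_1$-norms of these components sum to at most $C$, and each component has at least $D_{k(u)}$ vanishing moments. After the shift by $m$, each is supported in an interval that contains no endpoint and has length at most $2R\le2^{-u}\Lambda$. Such an interval lies inside one piece or is disjoint from all of them. By (4),
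$$|v'_{j,m}|\le C2^{-j/2}\,8^L\,2^{-uD_{k(u)}}\|f\|_\infty\le CL\,2^{-2L}\Lambda^{-1/2}.$$
At most $\Lambda+2R+1\le2\Lambda$ of these coefficients are nonzero, so their energy is at most $CL^22^{-4L}$.

Altogether, the discarded coefficients have energy at most $CL^42^{-4L}$. By Proposition 2, the error is at most $CL^22^{-2L}$, which is less than $2^{-L}$ for large $L$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Corollary 1.** We apply Theorem 1 to each normalized piece $g_i$ of $g$. The errors sum to at most $2^{-L}\sum_i\|g_i\|_2\le\sqrt K2^{-L}\|g\|_2$, which proves Item 1.

For Item 2, we refine the partition into at most $K'$ intervals of length at most $\rho$. The Taylor polynomials of degree $L$ at their midpoints define a function $g$ with $\|f-g\|_\infty\le2^{-L}$ and $\|g\|_2\le2$. Item 1 gives $\sigma_M\le3\sqrt{K'}2^{-L}$ whenever $M\ge CK'L\log^6L$. We take $L=\lfloor cM/(K'\log^6M)\rfloor$ with $c$ small. If this integer is less than 2, the claim follows from $\|f\|_2\le1$. ∎

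**Corollary 2.** By (1) and Cauchy's estimates, $s$ is $C_{\mathrm H}\sum_i|a_i|$ times a member of $\mathcal A(N+1,1)$. This gives the first bound.

Put $x=cM/\log^6M$. Since $2x/(N+2)+(N+2)\ge\sqrt x$, squaring the first bound and taking expectations gives
$$\mathbb E[\sigma_M^2]\le C_{\mathrm H}^2\,\mathbb E[a_1^2]\;\mathbb E\big[N^2(N+2)2^{N+2}\big]\,2^{-\sqrt x}.$$
The expectations on the right are finite. ∎

## Appendix E: Proof of Proposition 3

We start with a sampling lemma.

**Lemma 1.** *Let $E_1,\dots,E_Q$ be subsets of a finite set $S$, each of size at most $X$. Let $B\ge1$, and let $Z$ contain each element of $S$ independently with probability $1/B$. There is a deterministic set $Y$ with $|Y|\le X$ such that, with probability at least $1/(4e)$,*
$$\#\{i:E_i\subset Y\cup Z\}\ge\frac{Q}{2((X+1)B^2)^X}.$$

*Proof.* Put $\theta=(X+1)B$. Choose $Y$ maximal for inclusion such that $\mathcal F=\{i:Y\subset E_i\}$ has at least $Q\theta^{-|Y|}$ members. The empty set satisfies this condition, so $Y$ exists, and $|Y|\le X$. By maximality, each set $J$ disjoint from $Y$ is contained in $E_i$ for at most $\theta^{-|J|}|\mathcal F|$ indices $i\in\mathcal F$.

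Define
$$V=\sum_{i\in\mathcal F}B^{|E_i\setminus Y|}\,\mathbb 1_{\{E_i\setminus Y\subset Z\}}.$$
Then $\mathbb EV=|\mathcal F|$, and
$$\mathbb EV^2=\sum_{i,i'\in\mathcal F}B^{|(E_i\cap E_{i'})\setminus Y|}\le|\mathcal F|\sum_{i\in\mathcal F}\sum_{J\subset E_i\setminus Y}(B/\theta)^{|J|}\le e|\mathcal F|^2.$$
By the Paley–Zygmund inequality, $V\ge|\mathcal F|/2$ with probability at least $1/(4e)$. Each term of $V$ is at most $B^X$, and $|\mathcal F|\ge Q\theta^{-X}$. The claim follows. ∎

*Proof of Proposition 3.*

**Step 1: Bands of scales.** Let $A(t)$ index the $M$ largest coefficients of $\mathbb 1_{[t,1]}$, with ties broken by index. For $t\in G$, the other coefficients have $\ell_2$-norm at most $2^{-L}$. Put
$$B=400L^8,\qquad X=\lfloor q/100\rfloor,\qquad u^*=\lfloor L/(8\log B)\rfloor.$$

For $1\le u\le u^*$, choose $B^u$ consecutive intervals with endpoints in $G$, each containing a portion of $G$ of measure $\gamma B^{-u}$. This is possible because $G$ is compact. We call these intervals the blocks of depth $u$. Their lengths are at least $\gamma2^{-L/8}\ge2^{-L/4}$, so Assumption 2 applies to them.

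Let $S_0=\emptyset$, and let $S_u$ be the union of the sets $S(I)$ over all blocks of depth at most $u$. Then $|S_u|\le2L^8B^u$. The sets
$$E_u(t)=A(t)\cap(S_u\setminus S_{u-1})$$
are disjoint subsets of $A(t)$. We claim that, for every $u$,
$$\big|\{t\in G:|E_u(t)|>X\}\big|\ge\gamma/4.\tag{14}$$
Given (14), integrating $\sum_u|E_u(t)|\le M$ over $G$ yields $M\ge u^*q/400$. This proves the proposition if $c_0$ is small enough.

**Step 2: Sampling.** Suppose that (14) fails for some $u$, and put $K=B^u\le2^{L/8}$. Call $t\in G$ *light* if $|E_u(t)|\le X$. In at least $K/2$ blocks of depth $u$, the light points have measure at least $\gamma/(2K)$. At most $K/4$ blocks are longer than $4/K$. Hence at least $K/4$ blocks have the first property and length at most $4/K$. We call them *good*.

Set
$$Q=2(q+1)((X+1)B^2)^X,\qquad\Delta=\frac{\gamma}{4KQ}.$$
In each good block, we can greedily choose $Q$ light points at mutual distance at least $\Delta$.

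Let $Z$ contain each element of $S_u$ independently with probability $1/B$, so that $\mathbb E|Z|\le K/200$. For each good block $I$, Lemma 1 provides a set $Y_I$ with $|Y_I|\le X$. With probability at least $1/(4e)$, at least $q+1$ of the chosen points of $I$ satisfy $E_u(t)\subset Y_I\cup Z$. In that case, we call the block and these points *successful*.

If $K_{\rm s}$ denotes the number of successful blocks, then
$$\mathbb E\big[qK_{\rm s}-|Z|\big]\ge\frac{qK}{16e}-\frac K{200}>KX+\frac K{200}.$$
Since $|S_{u-1}|\le K/200$, we can fix a realization of $Z$ for which the set
$$Z^*=S_{u-1}\cup Z\cup\bigcup_IY_I$$
has fewer than $qK_{\rm s}$ elements.

**Step 3: A dimension count.** Consider the functions that are polynomials of degree less than $q$ on each successful block and vanish elsewhere. They form a space of dimension $qK_{\rm s}>|Z^*|$. This space therefore contains a function $g$ with $\|g\|_2=1$ and $\langle g,\varphi_n\rangle=0$ for all $n\in Z^*$. By Assumption 2, the coefficients of $g$ outside $S_u$ have $\ell_2$-norm at most $\sqrt K2^{-L}$.

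At a successful point $t$, we have $A(t)\cap S_u\subset Z^*$. We now use orthonormality, through Parseval's identity:
$$\Big|\int_t^1g\Big|=\Big|\sum_n\langle g,\varphi_n\rangle\langle\mathbb 1_{[t,1]},\varphi_n\rangle\Big|\le2^{-L}+\sqrt K2^{-L}\le2^{-L/2}.$$
The two terms come from $n\notin A(t)$ and from $n\in A(t)\setminus S_u$.

On a successful block $I$, the map $t\mapsto\int_t^1g$ is a polynomial of degree at most $q$. It is bounded by $2^{-L/2}$ at $q+1$ points that are $\Delta$-separated. Since $|I|/\Delta\le16Q/\gamma$, Lagrange interpolation bounds it on all of $I$ by
$$(q+1)(16Q/\gamma)^q\,2^{-L/2}\le2^{Cq^2\log L-L/2}\le2^{-L/4}.$$
Here $C$ is absolute once $L\ge1/\gamma$, and $c_0$ is chosen so that $Cc_0^2\le1/4$.

Finally, (3) and $|I|\ge\gamma2^{-L/8}$ give $|g|\le8^q\gamma^{-1}2^{-L/8}<1$ on every successful block when $L$ is large. This contradicts $\|g\|_2=1$ and proves (14). ∎

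## Appendix F: Proof of Theorem 2

Let $M=M_{\mathcal B}(\Pi_p,L)$. We may assume that $M\le L^2$. We apply Proposition 3 with $G=[0,1]$, precision $L'=\lfloor L/2\rfloor$, and
$$q=\min\big\{p,\big\lfloor c_0\sqrt{L'/\log L'}\big\rfloor\big\}.$$

Assumption 1 holds because steps belong to $\Pi_p$. For Assumption 2, approximate each of the first $q$ orthonormal Legendre polynomials of $I$ within $2^{-L}$ using $M$ terms. Let $S(I)$ be the union of the index sets used. For large $L$, we have $|S(I)|\le qM\le(L')^8$, and each unit-norm combination of these polynomials is within $\sqrt q\,2^{-L}\le2^{-L'}$ of the corresponding span. Hence $M\ge c_0qL'/\log L'$, which gives (7). ∎

## Appendix G: Proof of Theorem 3

Put $f_{\alpha,t}(x)=e^{\alpha x}\mathbb 1_{[t,1]}(x)$. We first show that a basis that compresses many exponentials must also compress polynomials.

**Lemma 2.** *Let $\mathcal B$ be $\kappa$-stable, let $\alpha_0\ge1$, and let $\Theta\subset[-\alpha_0,\alpha_0]$ have measure at least $\eta>0$. Let $t\in[0,1]$ and $L\ge L_0(\kappa,\alpha_0,\eta)$. Suppose that $M_{\mathcal B}(f_{\alpha,t},L)\le M$ for all $\alpha\in\Theta$. Then there is a set $S$ of at most $2M$ indices such that*
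$$\Big(\sum_{n\notin S}|\langle x^i\mathbb 1_{[t,1]},\tilde\varphi_n\rangle|^2\Big)^{1/2}\le2^{-L/2}\qquad(0\le i\le\sqrt L).$$

*Proof.* Put $\mu_{n,i}=\langle x^i\mathbb 1_{[t,1]},\tilde\varphi_n\rangle$, so that $\|\mu_{\cdot,i}\|_{\ell_2}\le\kappa$. The coefficients of $f_{\alpha,t}$ are $v_n(\alpha)=\sum_i\mu_{n,i}\alpha^i/i!$. Let $S_\alpha$ index the $M$ largest of them, with ties broken by index. The others have $\ell_2$-norm at most $\kappa2^{-L}$.

Let $S$ be the set of $n$ for which $\{\alpha\in\Theta:n\in S_\alpha\}$ has measure greater than $|\Theta|/2$. Then $|S|\le2M$. The numbers $\epsilon_n\ge0$ defined by
$$\epsilon_n^2=\frac1{|\Theta|}\int_\Theta|v_n(\alpha)|^2\,\mathbb 1_{\{n\notin S_\alpha\}}\,\mathrm d\alpha$$
satisfy $\|\epsilon\|_{\ell_2}\le\kappa2^{-L}$. For $n\notin S$, Markov's inequality shows that $|v_n|\le2\epsilon_n$ on a subset of $\Theta$ of measure at least $\eta/4$.

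Let $r=\lceil2L/\log L\rceil$. On $[-\alpha_0,\alpha_0]$, the function $v_n$ differs from its Taylor polynomial of degree $r$ by at most
$$\rho_n=\sum_{i>r}|\mu_{n,i}|\,\alpha_0^i/i!.$$
For large $L$, we have $\|\rho\|_{\ell_2}\le2^{-L}$. We apply the Remez inequality and then (3) to this Taylor polynomial, and obtain
$$|\mu_{n,i}|\le i!\,(256\alpha_0/\eta)^r(2\epsilon_n+\rho_n)\qquad(n\notin S,\ i\le r).$$
For $i\le\sqrt L$, the factor in front is $2^{o(L)}$. Taking $\ell_2$-norms completes the proof. ∎

*Proof of Theorem 3.* Let $\Phi(L)=L\log L$ for Item 1, and $\Phi(L)=(L/\log L)^{3/2}$ for Item 2. Fix $c\in(0,1)$ and suppose that the corresponding item fails. We show that $c$ is then bounded below by a positive number depending only on $\kappa$.

**Step 1: Reduction to one jump.** On a set of positive measure for $\mathrm d\alpha\otimes\mathbb P$, we have $N\ge1$ and $M_{\mathcal B}(s_\alpha,L)\le c\Phi(L)$ for all large $L$. We fix a value of $N$ for which this set has positive measure, and apply Fubini's theorem. For a set of pairs $(\alpha,t)$ of positive measure, we can set $\tau_1=t$ and fix the other jumps so that the property holds with positive probability over $a_1$.

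The law of $a_1$ has no atoms, so the property holds for two distinct heights. The difference of the two paths is a nonzero multiple of $f_{\alpha,t}$. Since $\Phi(L+O(1))/\Phi(L)\to1$, we obtain
$$M_{\mathcal B}(f_{\alpha,t},L)\le3c\Phi(L)\quad\text{for all large }L.\tag{15}$$

By countable additivity and inner regularity, there are constants $\alpha_0,\eta,L_1$ and a compact set $G\subset[0,1]$ of positive measure with the following property. For each $t\in G$, the set of $\alpha\in[-\alpha_0,\alpha_0]$ that satisfy the inequality in (15) for all $L\ge L_1$ has measure at least $\eta$. For large $L$, Lemma 2 then provides sets $S_L(t)$, depending measurably on $t\in G$, with
$$|S_L(t)|\le6c\Phi(L).\tag{16}$$

Let $a<b$ be points of $G$ and $\ell=b-a$. Let $g=P\mathbb 1_{[a,b]}$, where $\|g\|_2\le1$ and $\deg P<q\le\sqrt L$. Expanding $P$ at $a$ and using (2) and (3), we find that the absolute values of its monomial coefficients sum to at most $(64/\ell)^q$. Since $\mathbb 1_{[a,b]}=\mathbb 1_{[a,1]}-\mathbb 1_{[b,1]}$ almost everywhere,
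$$\Big(\sum_{n\notin S_L(a)\cup S_L(b)}|\langle g,\tilde\varphi_n\rangle|^2\Big)^{1/2}\le2(64/\ell)^q\,2^{-L/2}.\tag{17}$$

**Step 2: Orthonormal bases.** Let $L$ be large and $q=\lfloor c_0\sqrt{L/\log L}\rfloor$. The sets $S_{2L}(t)$ verify Assumption 1 of Proposition 3 with $M\le6c\Phi(2L)\le18c\Phi(L)$.

For Assumption 2, we take $S([a,b])=S_{L^2}(a)\cup S_{L^2}(b)$. By (16), this set has at most $L^8$ elements. For $\ell\ge2^{-L/4}$, the bound (17) at precision $L^2$ is at most $2^{-L}$.

Proposition 3 now gives $18c\Phi(L)\ge\frac12c_0^2\Phi(L)$. Thus $c\ge c_0^2/36$, and Item 2 holds for every smaller $c$.

**Step 3: Riesz bases.** Consider the pairs $a<b$ in $G$ for which $u=\log(1/\ell)$ lies in $[\sqrt L,L/64]$, and put $q(\ell)=\lfloor L/(16u)\rfloor\ge4$. Let $P_i$ be the orthonormal Legendre polynomials of $[a,b]$, and set
$$\zeta(x)=\frac{4(x-a)(b-x)}{\ell^2}\,\mathbb 1_{[a,b]}(x).$$

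On $[-1,1]$, the three-term recurrence gives $\int x^2P_i^2\le3/5$. It follows that $1\ge\|\zeta P_i\|_2\ge\langle\zeta P_i,P_i\rangle\ge2/5$. For $i<q(\ell)$, we apply (17) to $\zeta P_i$ with $q=q(\ell)+2$. Its right-hand side is then at most $2^{1-L/4}$. For large $L$, we deduce that
$$\sum_{n\in S_L(a)\cup S_L(b)}|\langle P_i,\zeta\tilde\varphi_n\rangle|^2\ge\frac1{8\kappa^2}.$$
Summing over $i<q(\ell)$ and using Bessel's inequality gives
$$\frac{q(\ell)}{8\kappa^2}\le\sum_{n\in S_L(a)}\int\zeta^2\tilde\varphi_n^2+\sum_{n\in S_L(b)}\int\zeta^2\tilde\varphi_n^2.\tag{18}$$

We integrate (18) over these pairs against $\mathrm da\,\mathrm db/(b-a)$. For fixed $a<x$,
$$\int_x^1\zeta(x)^2\frac{\mathrm db}{b-a}\le\int_x^\infty\frac{16(x-a)^2}{(b-a)^3}\,\mathrm db=8,$$
and the symmetric bound holds for fixed $b$. Since $\|\tilde\varphi_n\|_2\le\kappa$, it follows from (16) that the right-hand side integrates to at most $96\kappa^2c\,|G|\,L\log L$.

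By continuity of translations in $L_1$, we have $|G\cap(G-\ell)|\ge|G|/2$ for all small $\ell$. For large $L$, the left-hand side therefore integrates to at least
$$\frac{|G|\ln2}{16\kappa^2}\int_{\sqrt L}^{L/64}\frac{L}{32u}\,\mathrm du\ge\frac{c_1}{\kappa^2}\,|G|\,L\log L,$$
where $c_1>0$ is absolute. Thus $c\ge c_1/(96\kappa^4)$, and Item 1 holds for every smaller $c$. ∎
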